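# How Far Can SpEx Be Improved? Tight Bounds for Explainable Normalized Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpEx algorithm of Argov and Wagner greedily builds an axis-aligned decision tree whose leaves form a small normalized cut in a graph over the data. Its analysis covers a single cut. We determine how well the whole tree can be optimized, by SpEx and by any other algorithm. Fix the number of leaves $k\ge3$, and let OPT be the best normalized cut of a $k$-leaf tree whose leaves each hold at least a $1/(k+1)$ fraction of the volume. We show that SpEx attains $O(\mathrm{OPT}^{1/F_{2k-3}})$, where $F_i$ is the $i$th Fibonacci number, and that this exponent is exact. On nearest neighbor graphs of $n$ points in $\mathbb R^d$, we attain $O(\mathrm{OPT}^{1/(k-1)})$ in time $\tilde O(nd)$, and $O(\mathrm{OPT}^{1/L})$ in randomized time $\tilde O((nd)^{1+(k-2)/L})$ for each integer $1\le L\le k-2$. Our main result is a matching lower bound: under the randomized Strong Exponential Time Hypothesis, when the dimension is unrestricted, this entire trade-off is optimal.

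## 1 Introduction

In the model of Moshkovitz et al. [15], a clustering of points in $\mathbb R^d$ is explainable if its clusters are the leaves of a decision tree that tests one coordinate at each node. Most of the theory of this model concerns $k$-means and $k$-medians. Argov and Wagner [1] proposed an approach that needs no centroids. They describe the data by a graph, such as its nearest neighbor graph, and score a tree by the sum of the conductances of its leaves. Their algorithm, SpEx, repeatedly makes the split that increases this score the least.

**Limitations of current guarantees.** The theory behind SpEx is a geometric Cheeger inequality [1, 3], which shows that one good coordinate cut exists. It says nothing about the finished tree, and [1] ask whether their framework can yield approximation bounds. A comparison with unrestricted partitions cannot give such bounds, since a graph may have $k$ components that no $k$-leaf tree separates. We therefore compare with the best tree.

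For unrestricted partitions, higher-order Cheeger inequalities efficiently give normalized cut $\mathrm{poly}(k)\sqrt{\mathrm{OPT}}$ [12]. One might expect the same square root for trees, particularly as the best coordinate cut can be found exactly at every step. We show that this expectation is wrong.

**Our results.** Fix $k\ge3$, and let OPT be the optimum over $k$-leaf trees whose leaves each hold at least a $1/(k+1)$ fraction of the volume. An algorithm has *exponent* $\alpha$ if it returns a $k$-leaf tree, balanced or not, of value $O(\mathrm{OPT}^\alpha)$. The table gives running times for $\kappa$-nearest neighbor graphs with fixed $\kappa\ge2$. The guarantees hold for all weighted graphs.

| Algorithm | Exponent | Time | Matching lower bound |
|---|---|---|---|
| SpEx | $1/F_{2k-3}$ | $\tilde O(nd)$ | SpEx has no larger exponent |
| Algorithm 1 | $1/(k-1)$ | $\tilde O(nd)$ | a larger exponent needs time $d^{2-o(1)}$ |
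| Algorithm 2, $1\le L\le k-2$ | $1/L$ | $\tilde O((nd)^{1+(k-2)/L})$ | an exponent above $\frac1{L+1}$ needs time $d^{1+(k-2)/L-o(1)}$ |

The first lower bound is unconditional. The other two apply to all algorithms and assume the randomized Strong Exponential Time Hypothesis (SETH). All three hold on nearest neighbor graphs in high dimension.

For example, with ten leaves SpEx has exponent $1/1597$, while the best exponent in near-linear time is $1/9$. Reaching the square root takes time $(nd)^{5\pm o(1)}$, and beating it takes the brute-force time $(nd)^{9\pm o(1)}$.

The same construction has two more consequences. When $k$ is part of the input, every constant exponent is NP-hard to achieve. If the benchmark tree need not be balanced, then under SETH every positive exponent requires essentially brute-force time.

### 1.1 Related Work

The price of explainability compares trees with unrestricted clusterings; see [15, 6] for $k$-medians and $k$-means, and [5] for mixture models and kernels. Closer to our question is work on approximating the best tree. Gupta et al. [6] proved $\Omega(\log k)$ hardness for $k$-medians and $k$-means. Bandyapadhyay et al. [2] solved those problems exactly in time $(4nd)^{k+O(1)}$ and excluded time $f(k)n^{o(k)}$ under ETH. They also gave a greedy $(k-1)$-approximation for the number of points whose removal makes a given clustering explainable. Their algorithm discards the points it misplaces, whereas in our problem such points stay in the leaves and obstruct later cuts. For hardness of supervised decision trees, see [9, 10, 11].

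Khanna, Padaki and Waingarten [8] study partition trees for nearest neighbor search. They show that finding a balanced halfspace of small cut is NP-hard, and obtain a square-root guarantee with polynomial threshold cuts under distributional assumptions. The square root is optimal for unrestricted balanced cuts under the Small-Set Expansion hypothesis [17]. In those problems a single cut is already hard. In ours it is easy, and the difficulty comes from the interaction between cuts. We know of no earlier approximation bound, upper or lower, for the objective of SpEx.

We borrow several devices. Encoding set systems by binary coordinates, with heavy points that force the shape of the tree, follows [2, 6]. Listing partial assignments and testing clauses follows Pătraşcu and Williams [16]. The telescoping of ball sizes in our algorithm is familiar from [13, 4].

## 2 Explainable Normalized Cut

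Let $X$ consist of $n$ points in $\mathbb R^d$, possibly with repetitions. Let $G(X,E,w)$ be an undirected weighted graph without loops or isolated vertices. For $A\subset X$, let $\mathrm{vol}(A)$ be the sum of its weighted degrees, $\partial A$ the weight of the edges leaving it, and $\psi(A)=\partial A/\mathrm{vol}(A)\le1$ its conductance.

A *coordinate cut* is a set $S=\{x\in X:x_j\le\tau\}$. It suffices to consider the at most $nd$ pairs $(j,\tau)$ in which $\tau$ is a value of coordinate $j$. A *tree* starts from the single leaf $X$ and repeatedly splits a leaf $A$ into non-empty sets $A\cap S$ and $A\setminus S$. We write $\mathrm{cut}_A(S)$ for the weight between these two sets. The *value* of a tree is its normalized cut,
$$\bar\Psi(T)=\sum_{\text{leaves }A}\psi(A).$$
SpEx makes $k-1$ splits, each time choosing the leaf and cut that minimize the resulting value.

A tree is *$\beta$-balanced* if every leaf has volume at least $\beta\,\mathrm{vol}(X)$. Let $\mathrm{OPT}_\beta$ be the least value of a $\beta$-balanced tree with $k$ leaves. Whenever we use this notation, we assume that such a tree exists, so $\beta\le1/k$. Thus $\mathrm{OPT}_0$ is the optimum over all $k$-leaf trees.

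For disjoint sets we have $\psi(A\cup B)\le\max\{\psi(A),\psi(B)\}$. Hence a split never decreases the value, and $\bar\Psi(T)\ge\psi(A)$ for every node $A$ of $T$. If $W(T)$ is the total weight of edges joining different leaves, then
$$\frac{2W(T)}{\mathrm{vol}(X)}\le\bar\Psi(T)\le\frac{2W(T)}{\min_{\text{leaves }A}\mathrm{vol}(A)}.\tag{1}$$

### 2.1 The Exponent of SpEx

Let $F_1=F_2=1$ and $F_{i+1}=F_i+F_{i-1}$. All proofs are in Appendix A.

**Theorem 2.1.** *Let $k\ge3$.*

*(a) For every instance and $\beta>0$, SpEx returns a tree of value at most $\frac{16k^3}{\beta}\,\mathrm{OPT}_\beta^{1/F_{2k-3}}$.*

*(b) For every $\kappa\ge2$ there are arbitrarily small $\theta>0$ and point sets such that, on their $\kappa$-nearest neighbor graphs, $\mathrm{OPT}_{1/(k+1)}\le\theta^{F_{2k-3}}$ and SpEx returns value at least $10^{-k}\theta$.*

The loss is caused by *slivers*: small sets on which a chosen cut disagrees with an optimal one. Suppose a sliver has volume $s$ and boundary $\varepsilon$. Making it a leaf costs $\varepsilon/s$, while leaving it in place may cost $s$ at the next cut. At $s=\sqrt\varepsilon$, both options lose a square root. SpEx compounds this loss by placing new cut edges on old slivers, and the exponents of the volumes and boundaries then follow the Fibonacci recurrence.

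### 2.2 Improved Tree Construction

Scale the weights so that $\mathrm{vol}(X)=1$, and let $\varepsilon\in(0,1]$ be a guess for $\mathrm{OPT}_\beta$. Our first algorithm makes light cuts before heavy ones, controlling cut weight and volume separately.

> **Algorithm 1** (parameters $\varepsilon,\beta$)
>
> Let $\varphi=(2k\varepsilon/\beta)^{1/(k-1)}$ and $s_i=\varepsilon/\varphi^i$. Start from the one-leaf tree.
>
> In phase $i=1,\dots,k-1$, repeat the following as long as it is possible and there are fewer than $k$ leaves: split a leaf $A$ by a cut $S$ with $\mathrm{cut}_A(S)\le3s_{i-1}$ into two parts of volume at least $s_i$.

The second algorithm uses a dichotomy. Either the cheap cuts of a leaf are diverse enough to finish the tree, or they fall into a few groups of similar cuts. In the latter case we sample from a group, hoping for a cut that is much closer to the optimal one than the group's diameter guarantees.

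> **Algorithm 2** (one trial, with parameters $\varepsilon$, $L$ and $r\in\{0,\dots,L-1\}$)
>
> Let $\varphi=\varepsilon^{1/L}$, $\rho_t=\varepsilon/\varphi^t$ and $s=\rho_{r+1}/(4k)$. Start from the one-leaf tree $T$ and repeat $k-2$ times:
>
> 1. Choose a uniformly random leaf $A$. Let $\mathcal C=\{S:\mathrm{cut}_A(S)\le k\rho_r\}$.
> 2. In a copy $T'$ of $T$, keep splitting leaves contained in $A$, by cuts from $\mathcal C$, into parts of volume at least $s$. If $T'$ reaches $k$ leaves, return it.
> 3. Otherwise, group the cuts $S\in\mathcal C$ according to the set of leaves $P\subset A$ of $T'$ with $\mathrm{vol}(P\cap S)\ge s$. Choose a uniformly random non-empty group, then a uniformly random $S$ in it. Split $A$ by $S$ in $T$.
>
> Finally, make one step of SpEx and return $T$. Abort if a required split is impossible.

### 2.3 Computational Efficiency

Like SpEx, both algorithms consist of *sweeps*. A sweep sorts each leaf by each coordinate and computes the volumes, boundaries and cut weights of all splits, in time $O(d(n\log n+|E|))$. Let $\Lambda=\log_2(\mathrm{vol}(X)/w_{\min})$, where $w_{\min}$ is the least edge weight. On unweighted graphs, $\Lambda=O(\log n)$.

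**Theorem 2.2.** *Given $k\ge3$, $\beta>0$ and $L\in\{1,\dots,k-1\}$, one can find a $k$-leaf tree of value at most $\frac{16k^2}{\beta}\,\mathrm{OPT}_\beta^{1/L}$:*

- *for $L=k-1$, deterministically, with $O(k\Lambda)$ sweeps;*
- *for $L\le k-2$, with probability at least $2/3$, with $2^{O(k^2)}\Lambda\,(nd)^{(k-2)/L}$ sweeps.*

## 3 A Matching Lower Bound

We use the randomized form of SETH [7]: for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)N})$.

**Theorem 3.1.** *Assume SETH. Fix $k\ge3$, $\kappa\ge2$, $L\in\{1,\dots,k-2\}$, $\alpha>1/(L+1)$ and $\delta>0$. No algorithm with running time*
$$d^{\,1+(k-2)/L-\delta}\cdot n^{O(1)}$$
*returns, with probability at least $2/3$ on every input, a tree with at least $k$ leaves and value at most $(nd)^{o(1)}\,\mathrm{OPT}_{1/(k+1)}^\alpha$. This holds even if $G$ is the $\kappa$-nearest neighbor graph of $X$.*

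Together with Theorem 2.2, this shows that under SETH the optimal power of $d$ is exactly $1+(k-2)/\lfloor1/\alpha\rfloor$ for every $\alpha\in(\frac1{k-1},1]$. At $\alpha=\frac1{k-1}$ it drops from $2$ to $1$.

**Theorem 3.2.** *Fix $\alpha>0$ and $\kappa\ge2$. The following hold on $\kappa$-nearest neighbor graphs.*

*(a) If $k$ is part of the input, it is NP-hard to find a $k$-leaf tree of value at most $k^{O(1)}\,\mathrm{OPT}_{1/(k+1)}^\alpha$.*

*(b) Assume SETH and fix $k\ge3$ and $\delta>0$. A $k$-leaf tree of value at most $(nd)^{o(1)}\,\mathrm{OPT}_0^\alpha$ cannot be found in time $d^{\,k-1-\delta}n^{O(1)}$.*

For fixed $k$, exhaustive search finds an optimal tree in time $d^{k-1}n^{O(1)}$. Part (b) therefore explains why we compare with balanced trees.

### 3.1 Anchors and Nearest Neighbor Graphs

We build weighted instances with binary coordinates, and identify each coordinate with the set on which it equals $1$. The next lemma, based on the folklore incidence-vector embedding, turns them into nearest neighbor instances.

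**Lemma 3.3.** *Consider an instance with $d$ binary coordinates and integer weights of total $\omega$. For every $\kappa\ge2$, one can construct $2\kappa\omega$ distinct points, with $d$ old and $\kappa^2\omega$ new coordinates, whose Euclidean $\kappa$-nearest neighbor graph has two properties. Trees on the old coordinates correspond to trees of the original instance, with the same conductances and volume fractions. Every tree that uses a new coordinate has value at least $1/2$.*

Both of our constructions contain $k$ disjoint edges $a_ja_j'$, called *anchors*, of weight $1$ unless stated otherwise. All other points and edges are *light*, and no light edge touches an anchor. Each coordinate has a *type* $i\in\{1,\dots,k-1\}$, and the anchor points it contains are exactly
$$a_i\quad\text{and}\quad a_1',\dots,a_i'.$$
Thus type $i$ separates the endpoints of every anchor $j<i$, contains anchor $i$, and misses every anchor $j>i$.

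The *list* $S_1,\dots,S_h$, where $S_i$ has type $i$, is the tree that peels off these sets in order. Its $j$th leaf is $S_j\setminus(S_1\cup\dots\cup S_{j-1})$ and contains anchor $j$. Its remaining leaf, the *core*, contains anchors $h+1,\dots,k$. A list with $h=k-1$ is *full*.

### 3.2 Satisfiability as Explainable Normalized Cut

Take a CNF formula with $N$ variables and $M$ clauses. Each variable $z$ is either *final*, and assigned to type $k-1$, or is assigned to $L$ types
$$i_1(z)<\dots<i_L(z)\le k-2.$$
We say that $z$ has *stage* $t$ at type $i_t(z)$. Let $V_i$ be the set of variables assigned to type $i$. There is one coordinate $S_{i,v}$ of type $i$ for each assignment $v\in\{0,1\}^{V_i}$.

Fix weights $0<w_0\le\dots\le w_L$. The light edges are pairwise disjoint, and their endpoints belong only to the coordinates specified below.

**Clause edges.** Each clause $C$ has an edge $y_Cy_C'$ of weight $w_L$.

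- For $i\le k-2$, the set $S_{i,v}$ contains both endpoints if $v$ satisfies $C$ through a variable of stage $L$ at type $i$.
- Every $S_{k-1,v}$ contains $y_C$. It contains $y_C'$ if $v$ satisfies $C$.

**Guard edges.** Let $z$ be a non-final variable, $t\in\{1,\dots,L\}$ a stage, and $i=i_t(z)$. For all bits $b,c$ and every *destination* $j\in\{i+1,\dots,k-2\}\cup\{\infty\}$, there is an edge $gg'$ of weight $w_{t-1}$.

- If $t\ge2$, then $S_{i_{t-1}(z),v}$ contains both endpoints when $v(z)=b$.
- The set $S_{i,v}$ contains $g$ when $v(z)=c$, and contains $g'$ when $b\ne c$. It therefore separates them exactly when $v(z)=b$.
- If $j\ne\infty$, every coordinate of type $j$ contains both endpoints.

There are at most $Q=M+4kLN$ light edges.

To see the purpose of the guards, note that the clause edges alone make every full list expensive when the formula is unsatisfiable. A tree could avoid this cost by using two coordinates of the same type and making a leaf of the sliver between them. The guards of stage $L$ give that sliver a boundary. An honest list avoids cutting these guards by removing them at stage $L-1$. The option of removing them creates lighter slivers, which need guards of their own, and so on. In the end an honest list pays only $w_0$, while a sliver pays a ratio of consecutive weights.

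**Lemma 3.4.** *If the formula is satisfiable, some full list cuts only guards of stage $1$, and its $(k-1)$st leaf has boundary zero.*

**Lemma 3.5.** *If the formula is unsatisfiable, every tree with at least $k$ leaves satisfies one of the following:*

1. *It cuts one of the anchors $1,\dots,k-2$.*
2. *It has a node consisting of anchor $k-1$ and light points, with a clause edge leaving that node.*
3. *It has a node of conductance at least $w_{t-1}/(2Qw_t)$ for some $t\in\{1,\dots,L\}$.*

This also explains the running time in Theorem 3.1. A type can hold about $\log_2 d$ variables, and each non-final variable occupies $L$ types. The instance therefore encodes about $(1+\frac{k-2}{L})\log_2d$ variables.

**Conclusion and limitations.** Against balanced trees, the exponent of SpEx can be improved from exponentially small in $k$ to $1/(k-1)$ at almost no cost in time. Under SETH, we have determined the cost of every further improvement. We have not optimized the factors that depend on $k$ and $\beta$. Our hard instances are high-dimensional and their graphs are disconnected, so they need not reflect typical data. The upper bounds cover both SpEx-kNN and SpEx-Clique, but the lower bounds do not cover the clique graph of a reference clustering with $k$ clusters.

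## A Proofs

Sections A.1 and A.2 prove the lower bounds of Section 3. Section A.3 introduces the progress measure used in the upper bounds. Sections A.4 and A.5 prove Theorems 2.1 and 2.2.

### A.1 Proofs of Lemmas 3.3–3.5

**Proof of Lemma 3.3.** Replace each unit of weight of each edge $xy$ by a separate copy of $K_{\kappa,\kappa}$. Give one side the old coordinates of $x$ and the other side those of $y$. The resulting graph $G'$ is $\kappa$-regular. For every set defined by old coordinates, both volume and boundary are multiplied by $\kappa^2$.

For each edge of $G'$, add a coordinate equal to $d$ on its two endpoints and $0$ elsewhere. Adjacent points have positive squared distance at most $(2\kappa-2)d^2+d$. Non-adjacent points have squared distance at least $2\kappa d^2$, which is larger. So the $\kappa$ nearest neighbors of each point are exactly its neighbors in $G'$.

A split on a new coordinate creates a node with at most two points. Its conductance is at least $1-1/\kappa\ge1/2$. ∎

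**Proof of Lemma 3.4.** Let $v_i$ be the restriction of a satisfying assignment to $V_i$, and take the list $S_{1,v_1},\dots,S_{k-1,v_{k-1}}$. It cuts no anchor.

If a clause is satisfied by a non-final variable, its edge is peeled off whole before type $k-1$. Otherwise it is satisfied by a final variable, and its edge is peeled off whole at type $k-1$.

A guard of variable $z$ and stage $t$ can be cut only at type $i_t(z)$, and only if $z$ has value $b$. If $t\ge2$, such a guard has already been peeled off at type $i_{t-1}(z)$. So only guards of stage $1$ are cut. No coordinate of type $k-1$ contains a guard endpoint, which gives the last assertion. ∎

**Proof of Lemma 3.5.** Suppose that $T$ has at least $k$ leaves and that the first alternative fails. No coordinate separates anchor $k-1$ or anchor $k$, so $T$ cuts no anchor. Let $h\ge0$ be maximal such that $T$ is obtained from a list $S_{1,v_1},\dots,S_{h,v_h}$ by zero or more further splits.

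*Case $h=k-1$.* Give each non-final variable $z$ the value $v_{i_L(z)}(z)$, and each final variable its value in $v_{k-1}$. Some clause is falsified. Its edge stays in the core for $k-2$ steps and is cut in the last step. This is the second alternative.

*Case $h\le k-2$.* The list has fewer than $k$ leaves, so $T$ splits one of them, $A$, by some coordinate $S_{i,v'}$. If $A$ is the $j$th leaf, then $i\le j\le h$, because anchor $j$ is not cut. If $A$ is the core, then $i\le h+1$ because anchor $h+1$ is not cut, and $i\ne h+1$ by maximality. In both cases $i\le h$, and $A$ lies on one side of $S_{i,v_i}$. One child of $A$ is therefore
$$Z=A\cap(S_{i,v_i}\,\triangle\,S_{i,v'}).$$
Since $Z$ is non-empty, $v'\ne v_i$. Among the variables on which these assignments differ, choose $z$ with the largest stage $t$ at type $i$.

We first bound the volume of $Z$. It contains no anchor point. If it contains a clause endpoint, the two assignments differ on a variable of stage $L$, so $t=L$. If it contains an endpoint of a guard of stage $t'$, they differ on that guard's variable, whose stage at type $i$ is $t'$ or $t'-1$. Then $t'-1\le t$. Thus every point of $Z$ has degree at most $w_t$, and $\mathrm{vol}(Z)\le2Qw_t$.

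Next we find an edge leaving $Z$. Take the guard $gg'$ of variable $z$ and stage $t$ with the following parameters:

- If $t\ge2$, choose $b\ne v_{i_{t-1}(z)}(z)$. Otherwise choose $b$ arbitrarily.
- If $A$ is the $i$th leaf, choose $c=v_i(z)$. Otherwise choose $c\ne v_i(z)$.
- If $A$ is the $j$th leaf with $j>i$, choose destination $j$. Otherwise choose destination $\infty$.

By the first choice, $g$ is not peeled off before type $i$. By the other two, it ends up in $A$. Since $v'(z)\ne v_i(z)$, we get $g\in Z$. All coordinates of type $i$ agree on $g'$, so $g'\notin Z$. Hence $\partial Z\ge w_{t-1}$, which gives the third alternative. ∎

### A.2 Proofs of Theorems 3.1 and 3.2

Let $1/\theta\ge Q$ be an integer, and set $w_t=\theta^{L+1-t}$. Then $\mathrm{vol}(X)\le2k+2\le2Q$. Every leaf of a full list has volume at least $2$, so every full list is $\frac1{k+1}$-balanced. Lemmas 3.4 and 3.5 and inequality (1) give
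$$\begin{aligned}\text{satisfiable}&\ \Longrightarrow\ \mathrm{OPT}_{1/(k+1)}\le Q\theta^{L+1},\\ \text{unsatisfiable}&\ \Longrightarrow\ \bar\Psi(T)\ge\theta/(2Q)\ \text{ for all }T\text{ with at least }k\text{ leaves}.\end{aligned}\tag{2}$$
Multiply all weights by $\theta^{-(L+1)}$ and apply Lemma 3.3. This preserves (2) and produces a $\kappa$-nearest neighbor instance with
$$n=O(k\theta^{-(L+1)}),\qquad d=\sum_i2^{|V_i|}+O(n).$$

**Proof of Theorem 3.1.** We may assume $\delta\le1$. Take a $q$-CNF formula, so that $Q$ is polynomial in $N$. Divide its variables into $k-2+L$ blocks of size at most $B=\lceil N/(k-2+L)\rceil$. Make the last $L$ blocks final. For $j\le k-2$, assign block $j$ to the types $j,j+1,\dots,j+L-1$, taken cyclically in $\{1,\dots,k-2\}$. These types are distinct because $L\le k-2$, and listing them in increasing order defines the stages.

Every type receives $L$ blocks, and so has at most $D=2^{LB}$ coordinates. Note that
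$$D^{1+(k-2)/L}=O(2^N),\qquad 2^{\Omega(N)}\le D\le O(2^{N/2}).$$
Let $\theta=2^{-\lceil\nu N\rceil}$ for a small constant $\nu>0$. Then $n=O(2^{(L+1)\nu N})$ and $d=O(D)$. Building the instance and running the assumed algorithm takes time
$$nD\cdot\mathrm{poly}(N)+O(2^ND^{-\delta})\cdot n^{O(1)}.$$
For small enough $\nu$, this is $O(2^{(1-\delta')N})$ with $\delta'>0$ independent of $q$.

If the formula is satisfiable, then with probability at least $2/3$ the returned tree has value at most $2^{o(N)}\theta^{(L+1)\alpha}$. Since $(L+1)\alpha>1$, this is below $\theta/(2Q)$ for large $N$. By (2), evaluating the tree decides satisfiability, contradicting SETH. ∎

**Proof of Theorem 3.2.** (a) Fix $L$ with $(L+1)\alpha>1$, and take a 3-CNF formula with $N\ge L$ variables. Let $k=N+2$. Use the cyclic assignment above with one variable per block and no final variables, so each type has at most $2^L$ coordinates. For any constant $C$, a polynomially large integer $1/\theta\ge Q$ ensures $k^C(Q\theta^{L+1})^\alpha<\theta/(2Q)$. The instance has polynomial size, and (2) completes the reduction.

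(b) Use the blocks from the proof of Theorem 3.1 with $L=1$, so that $D^{k-1}=O(2^N)$. Give all light edges, and also anchor $k-1$, the weight $\eta=2^{-\lceil\nu N\rceil}$.

If the formula is satisfiable, consider the list of Lemma 3.4. Its $(k-1)$st leaf has boundary zero, and its other leaves have volume at least $2$. Hence $\mathrm{OPT}_0\le Q\eta$. If the formula is unsatisfiable, the three alternatives of Lemma 3.5 give values at least $1/Q$, $1/(2Q+2)$ and $1/(2Q)$, respectively.

Multiply the weights by $1/\eta$ and apply Lemma 3.3. For large $N$ we have $2^{o(N)}(Q\eta)^\alpha<1/(2Q+2)$, and the same running time calculation contradicts SETH. ∎

### A.3 Measuring Progress

In the upper bounds we scale the weights so that $\mathrm{vol}(X)=1$. Let $T^*$ attain $\mathrm{OPT}_\beta$, and let $\varepsilon\ge\mathrm{OPT}_\beta$. Order the splits of $T^*$ with parents before children, and say that the $i$th split applies the cut $S_i^*$ to the set $B_i$. By (1), $\mathrm{cut}_{B_i}(S_i^*)\le\varepsilon$. For every set $A$ and cut $S$,
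$$\mathrm{cut}_A(S)\le\varepsilon+\mathrm{vol}(A\setminus B_i)+\mathrm{vol}\big(B_i\cap(S\triangle S_i^*)\big).\tag{3}$$
Indeed, an edge counted on the left either touches one of the two sets on the right, or is counted in $\mathrm{cut}_{B_i}(S_i^*)$.

Let $\mathcal P_i$ be the partition formed by the first $i$ splits of $T^*$. For a tree $T$, define
$$e_i(T)=\max_{\text{leaves }A\text{ of }T}\ \min_{B\in\mathcal P_i}\mathrm{vol}(A\setminus B).$$
Then $0=e_0(T)\le\dots\le e_{k-1}(T)\le1$, and splitting a leaf of $T$ does not increase any $e_i$.

**Lemma A.1.** *(a) If $T$ has fewer than $k$ leaves, then $e_{k-1}(T)\ge\beta/k$.*

*(b) If $e_i(T)>e_{i-1}(T)$, then $S_i^*$ splits some leaf $A$ of $T$ into two parts of volume at least $e_i(T)-e_{i-1}(T)$, with $\mathrm{cut}_A(S_i^*)\le\varepsilon+e_{i-1}(T)$.*

*Proof.* (a) Assign to each leaf $A$ a minimizing set $B(A)\in\mathcal P_{k-1}$. Some leaf of $T^*$ is unassigned. It has volume at least $\beta$ and is covered by the fewer than $k$ sets $A\setminus B(A)$.

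(b) Let $A$ attain $e_i(T)$, and choose $B\in\mathcal P_{i-1}$ with $\mathrm{vol}(A\setminus B)\le e_{i-1}(T)$. Then $B\notin\mathcal P_i$, so $B=B_i$. Let $B'$ and $B''$ be its children, in either order. We have
$$\mathrm{vol}(A\cap B'')=\mathrm{vol}(A\setminus B')-\mathrm{vol}(A\setminus B)\ge e_i(T)-e_{i-1}(T).$$
The bound on the cut weight follows from (3). ∎

### A.4 Proof of Theorem 2.1

**Upper bound.** Every $k$-leaf tree has value at most $k$, so we may assume $\mathrm{OPT}_\beta\le1$. Fix a positive $\varepsilon\in[\mathrm{OPT}_\beta,1]$. Let $T_j$ be the tree of SpEx when it has $j$ leaves, and let $\Phi_j=\max\{\varepsilon,\bar\Psi(T_j)\}$. The root cut of $T^*$ is available at the first step, so $\Phi_2=\varepsilon$.

We claim that for $1\le i,j\le k-1$,
$$\Phi_{j+1}\cdot e_i(T_j)\le4k\cdot\max\{\Phi_j,\,e_{i-1}(T_j)\}.\tag{4}$$
Write $e_i=e_i(T_j)$, and let $H$ be the maximum on the right. If $e_i\le2e_{i-1}$, the claim follows from $\Phi_{j+1}\le k$. Otherwise, Lemma A.1(b) splits a leaf $A$ into parts of volume at least $e_i/2$. Their boundaries sum to at most $\partial A+2(\varepsilon+e_{i-1})\le5H$. SpEx does at least as well as this split, so $\Phi_{j+1}\le\Phi_j+10H/e_i$. Hence $\Phi_{j+1}e_i\le11H\le4kH$.

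Put $\lambda_j=\ln(4k/\Phi_j)$ and $\mu_{i,j}=\ln(4k/e_i(T_j))$. These numbers are positive, $\mu_{0,j}=\infty$, and $\mu_{i,j-1}\le\mu_{i,j}$. Inequality (4) becomes
$$\min\{\lambda_j,\mu_{i-1,j}\}\le\lambda_{j+1}+\mu_{i,j}.$$
Associate the pair $(\lambda_{j+1},\mu_{i,j})$ with the position $(i,j)$, and walk backward from $(k-1,k-1)$. By Lemma A.1(a), the initial pair has sum
$$\sigma\le\ln(4k/\Phi_k)+\ln(4k^2/\beta).$$
While $j\ge2$, decrease $j$ if $\lambda_j\le\lambda_{j+1}+\mu_{i,j}$, and decrease $i$ otherwise. Each move replaces one entry of the pair by a number no larger than their sum, and does not increase the other entry. The entries therefore stay finite, and $i$ never reaches $0$. The walk arrives at $j=1$ after at most $2k-4$ moves.

As in the analysis of Euclid's algorithm [14], induction shows that after $m\ge1$ moves the larger entry is at most $F_{m+1}\sigma$ and the smaller is at most $F_m\sigma$. Thus $\lambda_2\le F_{2k-3}\,\sigma$, which rearranges to
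$$\Phi_k\le\frac{16k^3}{\beta}\Big(\frac{\varepsilon}{4k}\Big)^{1/F_{2k-3}}.$$
Letting $\varepsilon$ decrease to $\mathrm{OPT}_\beta$ proves part (a).

**Lower bound.** Let $1/\theta$ be a large multiple of $10^k$. Asymptotic notation refers to $\theta\to0$ with $k$ fixed, and we do not normalize the volume. Add the following edges to the anchors of Section 3.1:

- $p_iq_i$, of weight $\xi_i=\theta^{F_{2(k-i)-3}}$, for $0\le i\le k-2$;
- $p_ir_i$, of weight $\zeta_i=10^{-i}\theta^{F_{2(k-i)-2}}$, for $1\le i\le k-3$.

In the sequence $\xi_0,\zeta_1,\xi_1,\dots,\zeta_{k-3},\xi_{k-3},\xi_{k-2},1$, each term is little-$o$ of the next.

There are coordinates $R_i$ for $1\le i\le k-1$ and decoy coordinates $D_i$ for $1\le i\le k-2$, both of type $i$. Their light points are
$$R_i:\ \{p_i,q_i,r_i,q_{i-1}\},\qquad D_i:\ \{r_{i-1},q_{i-2}\}.$$
Here and below, undefined points are omitted.

The list $R_1,\dots,R_{k-1}$ cuts only $p_0q_0$, and each of its leaves has volume between $2$ and $2+o(1)$. By (1), $\mathrm{OPT}_{1/(k+1)}\le\xi_0=\theta^{F_{2k-3}}$.

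We show that SpEx builds the list $D_1,\dots,D_{k-2}$. At the first step, $D_1$ is the only split of value zero. Let $2\le j\le k-1$, and suppose the current tree is the list $D_1,\dots,D_{j-1}$. Its core contains all light points except $r_1,\dots,r_{j-2}$ and $q_0,\dots,q_{j-3}$. Put $\gamma=\theta^{F_{2(k-j)}}$. The Fibonacci recurrence gives
$$\frac{\xi_{j-2}}{\xi_{j-1}}=\gamma,\qquad \xi_{j-1}\ge\gamma,\qquad \frac{\zeta_{j-2}}{\xi_{j-2}}=10^{2-j}\gamma\ \ (j\ge3).$$

Consider any split other than applying $D_j$ to the core. If it cuts an anchor, its value is $\Omega(1)$. If it splits a peeled leaf without cutting an anchor, one new leaf is a subset of some $\{r_{i-1},q_{i-2}\}$ and has conductance $1$. Otherwise it splits the core by a coordinate of type at most $j$. The earlier decoys miss the core, so only these splits remain:

| Coordinate | New leaf | Conductance |
|---|---|---|
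| $R_i$, $i\le j-3$ | $\{p_i\}$ | $1$ |
| $R_{j-2}$, if $j\ge3$ | $\{p_{j-2},q_{j-2}\}$ | $(\frac12-o(1))\,\zeta_{j-2}/\xi_{j-2}$ |
| $R_{j-1}$ | $\{p_{j-1},q_{j-1},r_{j-1},q_{j-2}\}$ | $(\frac12-o(1))\,\xi_{j-2}/\xi_{j-1}$ |
| $R_j$ | $\{a_j,a_j',p_j,q_j,r_j,q_{j-1}\}$ | $(\frac12-o(1))\,\xi_{j-1}$ |

All these splits give value at least $(\frac12-o(1))10^{2-j}\gamma$.

If $j\le k-2$, applying $D_j$ to the core gives total cut weight $(1+o(1))\zeta_{j-1}$. By (1), its value is at most $(\frac1{10}+o(1))10^{2-j}\gamma$, so SpEx chooses it. If $j=k-1$, there is no decoy left and $\gamma=\theta$. The final value is then at least $(\frac12-o(1))10^{3-k}\theta\ge10^{-k}\theta$.

All weights are integer multiples of $\xi_0$, so Lemma 3.3 applies after rescaling. Its new coordinates give value at least $1/2$. They therefore affect neither the first $k-2$ choices nor the final bound. ∎

### A.5 Proof of Theorem 2.2

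We run SpEx, and we run the relevant algorithm for each guess $\varepsilon=1,\frac12,\dots,2^{-\lceil\Lambda\rceil}$. We return the best $k$-leaf tree found. If $\mathrm{OPT}_\beta=0$, SpEx has value zero by Theorem 2.1(a). If $\mathrm{OPT}_\beta>1$, every $k$-leaf tree satisfies the theorem. Otherwise (1) gives $\mathrm{OPT}_\beta\ge2^{-\Lambda}$, so some guess lies in $[\mathrm{OPT}_\beta,2\,\mathrm{OPT}_\beta]$. For this guess it suffices to obtain value at most
$$8k^2\varepsilon^{1/L}/\beta.\tag{5}$$

**Algorithm 1, for $L=k-1$.** We obtain value at most $3k^2\varphi$. This implies (5), because $(2k)^{1/(k-1)}\le\sqrt6$. If $\varphi>1/2$, every $k$-leaf tree suffices, so assume $\varphi\le1/2$.

We claim that if phase $i$ ends with fewer than $k$ leaves, then $e_i<2s_i$ for the current tree. For $i=0$ this is trivial. By induction, $e_{i-1}<2s_{i-1}\le s_i$ throughout phase $i$. If $e_i\ge2s_i$, Lemma A.1(b) supplies a split of weight at most $\varepsilon+2s_{i-1}\le3s_{i-1}$ into parts of volume at least $s_i$. The phase would then continue, which proves the claim.

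Since $2s_{k-1}=\beta/k$, Lemma A.1(a) shows that the algorithm reaches $k$ leaves. A leaf created in phase $i$ has volume at least $s_i$. Its boundary comes from fewer than $k$ splits, each of weight at most $3s_{i-1}$. So its conductance is at most $3k\varphi$, and the tree has value at most $3k^2\varphi$. Each sweep either makes a split or ends a phase, so each guess uses $O(k)$ sweeps.

**Algorithm 2, for $L\le k-2$.** We may assume $\varphi\le\beta/(2k)$, since otherwise (5) exceeds $k$. For $0\le t\le L$, define the ball
$$\mathcal N_{i,t}=\{S:\ \mathrm{vol}(B_i\cap(S\triangle S_i^*))\le\rho_t\}.$$
These balls increase with $t$, contain $S_i^*$, and have at most $nd$ elements.

Fix $r$ and write $\rho=\rho_r$, so that $\varepsilon\le\rho\le\varphi$. Call step $i$ *good* if all earlier steps were good and it splits the leaf $A$ corresponding to $B_i$ by a cut from $\mathcal N_{i,r}$. We have
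$$(A\cap S)\triangle(B_i\cap S_i^*)\subset(A\triangle B_i)\cup\big(B_i\cap(S\triangle S_i^*)\big),$$
and likewise for the other child. So after $i$ good steps, every node differs from its counterpart in $T^*$ by volume at most $i\rho$. In particular, every node has volume at least $\beta-k\rho\ge\beta/2$, and good splits never abort.

Suppose the first $i-1$ steps were good and step $i$ chooses the correct leaf $A$. This choice has probability at least $1/k$. By (3), every $S\in\mathcal N_{i,r}$ has $\mathrm{cut}_A(S)\le\varepsilon+i\rho\le k\rho$. Hence $\mathcal N_{i,r}\subset\mathcal C$.

If the step returns $T'$, then $W(T')\le k^2\rho$, and (1) gives
$$\bar\Psi(T')\le\frac{2k^2\rho}{\min\{\beta/2,\,s\}}\le\max\Big\{\frac{4k^2\varphi}{\beta},\,8k^3\varphi\Big\}\le\frac{8k^2\varphi}{\beta}.$$
The trial has then succeeded.

Otherwise, every $S\in\mathcal C$ leaves volume less than $s$ on one side of each leaf $P\subset A$ of $T'$. If $S$ and $S'$ are in the same group, then for each $P$, either both $P\cap S$ and $P\cap S'$, or both $P\setminus S$ and $P\setminus S'$, have volume less than $s$. Thus $\mathrm{vol}(A\cap(S\triangle S'))\le2ks$. If also $S\in\mathcal N_{i,r}$, then
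$$\mathrm{vol}(B_i\cap(S'\triangle S_i^*))\le\rho+\mathrm{vol}(B_i\setminus A)+2ks\le k\rho+\tfrac12\rho_{r+1}\le\rho_{r+1}.$$
So every group that meets $\mathcal N_{i,r}$ is contained in $\mathcal N_{i,r+1}$. There are at most $2^k$ groups. Each member of $\mathcal N_{i,r}$ is therefore chosen with probability at least $2^{-k}/|\mathcal N_{i,r+1}|$.

If all $k-2$ steps are good, finishing with $S_{k-1}^*$ gives total cut weight at most $k^2\rho$ and leaves of volume at least $\beta/2$. The final SpEx step does at least as well, so (5) holds. The trial with parameter $r$ thus succeeds with probability at least
$$\pi_r=(k2^k)^{-(k-2)}\prod_{i=1}^{k-2}\frac{|\mathcal N_{i,r}|}{|\mathcal N_{i,r+1}|}.$$
When we multiply over $r=0,\dots,L-1$, the ratios telescope, and $|\mathcal N_{i,0}|/|\mathcal N_{i,L}|\ge1/(nd)$. Hence some $r$ has
$$\pi_r\ge(k2^k)^{-(k-2)}\,(nd)^{-(k-2)/L}.$$
Running $2^{O(k^2)}(nd)^{(k-2)/L}$ trials for every $r$ succeeds with probability at least $2/3$. Each trial costs $O(k^2)$ sweeps, which gives the stated running time. ∎
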